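# Mixing times of 2×2 evolutionary games on migration networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which $2\times2$ games reach their mutation–selection equilibrium quickly on every migration network. The population consists of groups of equal size $K\ge3$, each evolving by linear pairwise imitation with symmetric mutation. Let $u$ and $v$ be the payoff advantage of the first strategy when it is played by one member of a group and by all but one, respectively. If $0\le v\le2u$, or $2v\le u\le0$, or $u=-v>0$, then for every positive mutation rate the mixing time is at most logarithmic in the total population size on every network. For every other game, any admissible positive intensity of selection and any sufficiently small mutation rate, we construct weighted undirected networks of bounded degree on which it is exponential. In particular, the symmetric coexistence games are the only coexistence games that always mix rapidly. For the others, mixing and fixation can both be exponentially slow, although the replicator–mutator equation of the network has a globally attracting fixed point.

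---

Can the payoff matrix of a game guarantee that a population reaches its stationary distribution in a reasonable time? Much of evolutionary game theory, especially for structured populations, describes this distribution [2]. Such results apply only after the mixing time [3] has passed, and whether this time is logarithmic or exponential in the population size decides whether they apply at all.

For a well-mixed population, Black, Traulsen and Galla [1] gave an answer based on simulations and the WKB method. Selection accelerates mixing in a symmetric coexistence game and makes it exponentially slow in a symmetric coordination game. Fixation times behave in the opposite way [4]. Later rigorous work, also for well-mixed populations, relates the mixing time to the stable fixed points of the deterministic dynamics [5].

Less is known when the population has structure. Neutral drift with mutation mixes rapidly on arbitrary graphs [6], and mixing along its lineages has been studied in great generality [7]. Duality gives ergodicity of Kimura's stepping stone model with mutation and frequency-independent selection [8,9]. Symmetric balancing selection has a dual process that conserves parity [10], and simulations without mutation place it in its own universality class [11]. These results do not say for which games rapid mixing can fail.

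We settle this for all $2\times2$ games, in populations made of equal copies of the population of Ref. [1] linked by migration. The boundary between fast and slow games is not the one suggested by the deterministic dynamics. Some dominance games are slow, and the coexistence game of Ref. [1] lies on an exceptional line of fast games, with slow games on both sides.

We consider a set of groups, or demes, each with $K\ge3$ individuals of type $A$ or $B$. The total population size is $N$. Deme $i$ has $n_i$ individuals of type $A$, and $x_i=n_i/K$. Individuals play a game with payoffs $a,b,c,d$ against the other members of their deme. In a deme in state $n$, the payoff of $A$ exceeds that of $B$ by

$$
\Delta(n)=\frac{(n-1)a+(K-n)b-nc-(K-n-1)d}{K-1}=u+(v-u)\frac{n-1}{K-2},\tag{1}
$$

where $u=\Delta(1)$ and $v=\Delta(K-1)$. For large $K$ these approach $b-d$ and $a-c$. We speak of coexistence if $u>0>v$, of coordination if $u<0<v$, and of dominance otherwise.

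An individual in deme $i$ changes in three ways:

- It copies each other member of its deme at rate $(1+\beta\,\Delta\Pi)/(2K)$, where $\Delta\Pi$ is that member's payoff minus its own [12].
- At rate $m_{ij}\ge0$ it is replaced by the offspring of a uniformly chosen member of deme $j\ne i$.
- At rate $\mu$ it adopts a uniformly chosen type.

Hence $n_i$ increases or decreases by one at the rates

$$
\begin{aligned}
T_i^+&=\frac{n_i(K-n_i)}{2K}\,[1+\beta\Delta(n_i)]+(K-n_i)\Big[\frac\mu2+\sum_jm_{ij}x_j\Big],\\
T_i^-&=\frac{n_i(K-n_i)}{2K}\,[1-\beta\Delta(n_i)]+n_i\Big[\frac\mu2+\sum_jm_{ij}(1-x_j)\Big].
\end{aligned}\tag{2}
$$

We assume throughout that $\beta>0$ and $\beta\max(|u|,|v|)\le1$. For one deme this is the process of Ref. [1], after a change of time unit and a reparametrization of $\beta$ and $\mu$.

We call the matrix $(m_{ij})$ a *network*. It is *undirected* if $m_{ij}=m_{ji}$. An infinite network, or a sequence of networks, is *bounded* if its degrees and migration rates are uniformly bounded. The mixing time $t_{\rm mix}$ is the first time at which the variational distance to stationarity, maximized over initial states, is at most $1/4$.

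Selection contributes $s(n_i)=\beta n_i(K-n_i)\Delta(n_i)/K^2$ to the drift of $x_i$. Its average over a binomial sample with frequency $x$ is

$$
f(x)=\beta\big(1-\tfrac1K\big)\,x(1-x)\,[u(1-x)+vx].\tag{3}
$$

Neglecting fluctuations gives the replicator–mutator equation of the network,

$$
\dot x_i=f(x_i)+\mu\big(\tfrac12-x_i\big)+\sum_jm_{ij}(x_j-x_i).\tag{4}
$$

**Theorem 1.** *(a) Suppose that*

$$
0\le v\le2u,\qquad\text{or}\qquad 2v\le u\le0,\qquad\text{or}\qquad u=-v>0.\tag{5}
$$

*Then for every $\mu>0$ and every finite network, directed or not,*

$$
t_{\rm mix}\le\frac2\mu\ln(4N).
$$

*On every bounded infinite network the stationary distribution is unique.*

*(b) Suppose that (5) fails. Then there is $\mu_0>0$ such that, for each $\mu\in(0,\mu_0]$, there are a constant $C$ and a bounded sequence of connected undirected networks with $N\to\infty$ on which*

$$
t_{\rm mix}\ge e^{N/C}.
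$$

*There is also a bounded, connected, undirected infinite network with more than one stationary distribution.*

**Theorem 2.** *Let $u>0>v$ and $u\ne-v$. Then one sequence of networks and one constant $C$ serve in Theorem 1(b) for all $\mu\in(0,\mu_0]$. On these networks, for $\mu=0$, the mean fixation time from some initial state is also at least $e^{N/C}$. Nevertheless, for $\mu>0$, Eq. (4) has a globally attracting fixed point on every finite network.*

Without selection, the bound in (a) holds on the networks of Theorem 2. Switching on selection therefore slows mixing exponentially in a coexistence game.

Exchanging the names of the types maps $(u,v)$ to $(-v,-u)$, so we assume from now on that $u+v\ge0$. Five cases remain. The fast ones are $u=-v>0$ and $0\le v\le2u$. The slow ones are $u<0<v$, $\;0<-v<u$, and $v>2u\ge0$.

We use the standard monotone coupling [13]. Give each deme two Poisson point processes in time and height. Let $n_i$ increase at points of the first with height at most $T_i^+$, and decrease at points of the second with height at most $T_i^-$. Since $T_i^+$ increases and $T_i^-$ decreases with every $n_j$, $j\ne i$, this construction preserves the coordinatewise order. Every trajectory lies between the trajectories $n^B(t)$ and $n^A(t)$ started from all $B$ and all $A$. We will show in the fast cases that

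$$
\mathbb E\big[n_i^A(t)-n_i^B(t)\big]\le Ke^{-\mu t/2}.\tag{6}
$$

Summing over $i$ bounds the variational distance by $Ne^{-\mu t/2}$. On a bounded infinite network, the process at time $t$ is the limit of the processes on finite subnetworks [13]. Thus (6) persists and implies uniqueness, and Theorem 1(a) follows.

We begin with the symmetric coexistence game, $u=-v>0$, where the parity duality of Ref. [10] applies. Give individual $k$ the spin $\sigma_k=+1$ if it has type $A$, and $-1$ otherwise. If $k$ and $l$ are in the same deme and differ in type, Eq. (1) says that $\Delta$ is $-u$ times the mean spin of the other $K-2$ members. Imitation therefore flips $\sigma_k$ at rate

$$
\sum_{l,l'}\frac{(1-\sigma_k\sigma_l)(1-\beta u\,\sigma_l\sigma_{l'})}{4K(K-2)}
=\frac{1-\beta u}{4K}\sum_l(1-\sigma_k\sigma_l)+\frac{\beta u}{4K(K-2)}\sum_{l,l'}(1-\sigma_l\sigma_{l'}),
$$

where $l$ and $l'$ are distinct members of the deme other than $k$. So imitation and migration can be generated by the moves $\sigma_k\leftarrow\sigma_l$ and $\sigma_k\leftarrow\sigma_k\sigma_l\sigma_{l'}$, at nonnegative rates that do not depend on the state.

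Tracing these moves backwards expresses $\sigma_k(t)$ as the product of the spins in a set of odd cardinality. This set is never empty, so a mutation hits it with probability at least $1-e^{-\mu t}$. In that event $\sigma_k(t)$ contains an independent fair sign as a factor. Hence $|\mathbb E\sigma_k(t)|\le e^{-\mu t}$ from every initial state, which gives (6).

We turn to the dominance games with $0\le v\le2u$. Let $G(n)=(K-n)\Delta(n)$. The difference $G(n)-G(n+1)$ is affine in $n$, and equals $2u-v$ at $n=1$ and $v$ at $n=K-1$. Thus $0\le v\le2u$ says precisely that $G$ is nonincreasing on $\{1,\dots,K\}$. We combine a subadditivity comparison, in the spirit of Harris [14], with mutations that leave the type unchanged.

Start from all $A$. Call an individual of type $A$ *young* if its line of descent contains a mutation event, counting those from $A$ to $A$. Otherwise call it *old*. Mutations from $A$ to $A$ do not affect the rate of any other event. We can therefore generate all other events first, and then add these as independent marks of rate $\mu/2$. The line of descent of an old individual has duration $t$ and avoids all marks. Writing $\nu_i$ for the number of young individuals in deme $i$, we get

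$$
\mathbb E\big[n_i^A(t)-\nu_i(t)\big]\le Ke^{-\mu t/2}.
$$

Young and old individuals copy each other at rate $1/(2K)$ per ordered pair. Adding the exchanges between young individuals and type $B$, imitation changes $\nu_i$ by $\pm1$ at rate

$$
\frac{\nu_i}{2K}\big[K-\nu_i\pm\beta G(n_i^A)\big].
$$

Mutation and migration act on $\nu$ exactly as in Eq. (2). Whenever $\nu_i\ge1$ we have $G(n_i^A)\le G(\nu_i)$. So $\nu_i$ increases at rate at most $T_i^+(\nu)$ and decreases at rate at least $T_i^-(\nu)$. Since $\nu(0)=0$, we can couple $\nu$ with $n^B$ so that $\nu\le n^B$ at all times. This proves (6) and completes the proof of Theorem 1(a).

For the slow games, we first reduce the problem to a property of one finite network. A *device* is a finite undirected network that also receives migrants from an external *port* with a fixed frequency $q$ of type $A$. Deme $i$ receives them at rate $r_i\ge0$, which adds $r_iq$ and $r_i(1-q)$ to the last brackets in Eq. (2). At intermediate stages we allow a second port. Every deme must be joined to some port by a path.

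The stationary law $\pi_q$ of a device is unique even for $\mu=0$. Indeed, choose a forest of paths to the ports, and for each tree choose a type that its port supplies. Migration along the forest leads from any state to the state in which each tree is filled with its chosen type. It follows that $\pi_q$ is continuous in the rates. By the coupling, it increases stochastically with $q$.

With $r=\sum_ir_i$, define the *output* and the *flux* of a device with one port by

$$
Y=\frac1r\sum_ir_ix_i,\qquad \Phi(q)=r\,\big(\mathbb E_{\pi_q}Y-q\big).
$$

Undirected migration does not contribute to the drift of $\sum_ix_i$. For $\mu=0$, stationarity therefore gives

$$
\Phi(q)=\sum_i\mathbb E_{\pi_q}\,s(n_i).\tag{7}
$$

We connect many copies of a device so that they correct each other's errors, as in von Neumann's multiplexing [15]. For every $\lambda>0$ there are a degree $D$ and a sequence of connected $D$-regular graphs, with size $L\to\infty$ and girth tending to infinity, whose neighbour-averaging matrix $P$ has $\ell^2$ norm at most $\lambda$ on vectors with zero sum [16].

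Place a copy of the device at each vertex and remove the ports. Link deme $i$ of copy $\ell$ to deme $j$ of copy $\ell'$ at rate $P_{\ell\ell'}r_ir_j/r$. This gives a bounded sequence of connected undirected networks, with $N$ proportional to $L$. Copy $\ell$ evolves as if its port had frequency $(PY)_\ell$. Let $\bar Y$ be the mean output of all copies.

**Lemma 1.** *Suppose that $\Phi(q)<0$, and that the copies start independently from $\pi_{q'}$ with $q'\le q$. If $\lambda$ is small enough, there is a constant $C$ such that, with probability tending to one as $L\to\infty$, $\bar Y(t)\le q$ for all $t\le e^{L/C}$. The corresponding statement holds with $\Phi(q)>0$, $q'\ge q$ and $\bar Y(t)\ge q$. If the hypothesis on $\Phi$ holds at $\mu=0$, the same $\lambda$ and $C$ serve for all sufficiently small $\mu\ge0$.*

*Proof.* Run one device with port frequency $q$ from all $A$. Its mean output decreases to the stationary value. Choose $T,\delta>0$ such that the mean output at time $T$ is less than $q-3\delta$. This condition is open in $\mu$, which will give the last assertion.

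For each window $W_k=[kT,(k+1)T]$, introduce comparison copies with constant port frequency $q$, driven by the same Poisson points as the actual copies. For $k\ge1$ start them from all $A$ at time $(k-1)T$. For $k=0$ start them from the actual initial states. They are independent, and each has mean output below $q-3\delta$ throughout $W_k$.

Divide $W_k$ into finitely many intervals, so short that a given copy has a Poisson point in a given interval with probability at most $\delta/2$. Apply Hoeffding's inequality to the outputs at the endpoints, and to the number of copies with a point in each interval. The average comparison output is then at most $q-\delta$ throughout $W_k$, except with probability exponentially small in $L$.

Call a Poisson point of copy $\ell$ *exceptional* if its effect would change on replacing $(PY)_\ell$ by $\min\{(PY)_\ell,q\}$. A copy stays below its comparison copy as long as it has had no exceptional point since the comparison began. Let $\tau$ be the first time at which $\bar Y>q$. Up to time $\tau$, exceptional points occur at total rate

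$$
Kr\sum_\ell\big((PY)_\ell-q\big)^+\le Kr\sqrt L\,\|PY-\bar Y\mathbf 1\|_2\le Kr\lambda L .
$$

Take $\lambda\le\delta/(4KrT)$. The number of exceptional points in $[(k-1)T,(k+1)T]\cap[0,\tau]$ is then dominated by a Poisson variable of mean $\delta L/2$. It is at most $\delta L$ except with exponentially small probability.

Outside these two rare events, $\tau\in W_k$ would imply $\bar Y(\tau)\le(q-\delta)+\delta=q$, a contradiction. A union bound over the windows proves the claim. The reversed statement follows by exchanging the types. ∎

Theorem 1(b) now follows if we find a device with

$$
\Phi(q_1)<0<\Phi(q_2)\qquad\text{for some }q_1<q_2.\tag{8}
$$

Indeed, start the copies from $\pi_{q_1}$ or from $\pi_{q_2}$. At time $e^{L/C}$, the event $\bar Y\le q_1$ has probability tending to one in the first case and to zero in the second. Hence $t_{\rm mix}\ge e^{L/C}$ for large $L$.

For the infinite network, place the copies on the $D$-regular tree. Because the girth diverges, the mean output of a copy at any fixed time is the limit of its values on the finite graphs. It is thus at most $q_1$ when we start from all $B$, and at least $q_2$ when we start from all $A$. The two monotone limits as $t\to\infty$ are stationary [13], and they differ.

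Call a function $\Psi$ on $(0,1)$ *attainable* if the following holds for every finite set of arguments and every $\delta>0$: for each sufficiently small $\mu>0$, some positive multiple of the flux of some device is within $\delta$ of $\Psi$ on that set. Call it *attainable without mutation* if this can be done at $\mu=0$. By continuity, one device then serves for all small $\mu$.

Both classes are closed under pointwise limits. They are also closed under positive linear combinations, because fluxes add under disjoint unions of devices. It suffices to find an attainable function with the sign pattern (8).

The function $f$ is attainable without mutation. For a single deme with port rate tending to infinity, $\pi_q$ tends to the binomial law, and Eq. (7) gives $\Phi(q)\to f(q)$. In a coordination game $f$ changes sign from negative to positive, so this settles the case $u<0<v$.

The other two cases need two further components, both made of ordinary demes. The first is a system of large clusters in which fluctuations are negligible. Choose finitely many rational masses $h_k>0$ and nonnegative conductances $\kappa_{kl}=\kappa_{lk}$, $\alpha_k$ and $\omega_k$, such that every cluster is joined to a port. For large $H$ with all $h_kH$ integers, build the following device, with $R=\sqrt H$:

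- Cluster $k$ has $h_kH$ demes, any two of which are linked at rate $R/(h_kH)$.
- Demes in different clusters $k$ and $l$ are linked at rate $\kappa_{kl}/(h_kh_lH)$.
- Each deme of cluster $k$ receives migrants at rate $\alpha_k/h_k$ from a port with frequency $q$, and at rate $\omega_k/h_k$ from a second port with frequency $z$.

Let $y_k$ and $\bar s_k$ be the averages of $x_i$ and $s(n_i)$ over cluster $k$, and put

$$
F_k(y)=h_kf(y_k)+\sum_l\kappa_{kl}(y_l-y_k)+\alpha_k(q-y_k)+\omega_k(z-y_k).\tag{9}
$$

**Lemma 2.** *For $\mu=0$, in the stationary state, $\bar s_k-f(y_k)\to0$ and $F_k(y)\to0$ in mean square as $H\to\infty$. In particular, $y$ concentrates near the set of solutions of $F=0$ in the unit cube.*

*Proof.* Fix a cluster and drop its index. For $j=1,2,3$, let $M_j$ be the cluster average of $\binom{n_i}{j}/\binom Kj$, so that $M_1=y$. By Eq. (1),

$$
\bar s=\beta\big(1-\tfrac1K\big)\big[u(M_1-M_2)+(v-u)(M_2-M_3)\big].
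$$

The drift of $y$ is $O(1)$, since migration within the cluster does not contribute to it. For $j=2,3$ the drift of $M_j$ is $jR(yM_{j-1}-M_j)+O(1)$. All these averages have jumps of size $O(1/H)$, at total rate $O(RH)$. Second-order terms in the drift of any polynomial in them are therefore $O(R/H)$.

Put $E_j=M_j-y^j$. The drifts of $E_2$ and $E_3$ are $-2RE_2+O(1)$ and $3R(yE_2-E_3)+O(1)$. Stationarity of $E_2^2$ gives $\mathbb EE_2^2=O(1/R)$. Stationarity of $E_3^2$ then gives $\mathbb EE_3^2\le\mathbb E|E_2|+O(1/R)$. This proves the first assertion.

The drift of $y_k$ is $F_k(y)/h_k+\bar s_k-f(y_k)$. Since $\kappa$ is symmetric, $F$ is the gradient of a polynomial $V$. Stationarity of $V(y)$ yields

$$
\mathbb E\sum_k\frac{F_k^2}{h_k}=-\mathbb E\sum_kF_k\,\big[\bar s_k-f(y_k)\big]+O(R/H)\longrightarrow0.\qquad∎
$$

The second component is dominated by fluctuations. Let $\mathcal D$ be a fixed device with two ports, in which deme $i$ receives from the second port at rate $r_i'$. Write $\pi_{q,z}$ for its stationary law at $\mu=0$.

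Replace the second port by a *coin*. This consists of $H'\ge2$ demes, any two of which are linked at rate $R'$, and each of which is linked to deme $i$ of $\mathcal D$ at rate $r_i'/H'$. We use two versions:

- For a *sampling coin*, $\mu=0$ and each of its demes receives from the first port at rate $\varepsilon$. Put $\theta=q$.
- A *mutating coin* has no link to the first port, and $\mu>0$. Put $\varepsilon=\mu$ and $\theta=1/2$.

**Lemma 3.** *Let $R'\to\infty$, then $H'\to\infty$, then $\varepsilon\to0$. In the first limit, the stationary mean of $\sum|s(n_i)|$ over the demes of the coin tends to zero. In the iterated limit, the stationary law of $\mathcal D$ tends to $\theta\pi_{q,1}+(1-\theta)\pi_{q,0}$.*

*Proof.* Let $X$ be the frequency of $A$ in the coin. Divide the stationarity equations by $R'$. Every limit as $R'\to\infty$ is stationary for the internal migration of the coin alone, and so is concentrated on $X\in\{0,1\}$. There $s$ vanishes on the coin, which proves the first assertion. Below, $o(1)$ refers to this limit.

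Internal migration does not contribute to the drift of $X$. That drift is $\varepsilon(\theta-X)+O(1/H')$, plus a selection term whose mean modulus is $o(1)$. Hence

$$
\mathbb EX=\theta+O\big(1/(\varepsilon H')\big)+o(1).
$$

Let $\mathcal L_z$ be the generator of $\mathcal D$ at $\mu=0$, with frequency $z$ at its second port, and let $\varphi$ be any function of its state. The coin and $\mathcal D$ never jump simultaneously. Stationarity of $X\varphi$ therefore gives

$$
\mathbb E[X\,\mathcal L_X\varphi]=O(\varepsilon+1/H')+o(1).
$$

Replacing $X\mathcal L_X$ by $X\mathcal L_1$ costs $o(1)$. Thus every iterated limit of the measure $\mathbb E[X;\,\cdot\,]$ on the states of $\mathcal D$ is stationary for $\mathcal L_1$ and has mass $\theta$. It equals $\theta\pi_{q,1}$. The same argument applies to $1-X$. ∎

Now attach a coin to a system of clusters. By Lemmas 2 and 3 and Eq. (7), the flux divided by $H$ can be made arbitrarily close, at any finite set of values of $q$, to

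$$
\Big\langle\sum_kh_kf(y_k)\Big\rangle\ \ \text{(sampling coin)},\qquad
\Big\langle\sum_k\alpha_k(y_k-q)\Big\rangle\ \ \text{(mutating coin)}.\tag{10}
$$

In these averages, $z=1$ with probability $\theta$ and $z=0$ otherwise, and $y$ has some distribution on the solutions of $F=0$ for that $z$. The parameters are chosen in the order $H,\varepsilon,H',R'$. Our estimates will hold for all solutions, so their distribution is irrelevant.

We can now treat the asymmetric coexistence games, $0<-v<u$. Here $f(x)=\gamma x(1-x)(p-x)$, with $\gamma>0$ and $p=u/(u-v)\in(\frac12,1)$. Take a sampling coin and two clusters with

$$
h_1=1,\quad h_2=\eta^{3/4},\quad\kappa_{12}=\gamma\eta,\quad\omega_1=\gamma p,\quad\alpha_2=\gamma(1-p)h_2,\quad\alpha_1=\omega_2=0,
$$

where $\eta^{-1/4}$ is a large integer. Immigration from the coin exactly cancels the growth rate of a rare $A$ in the first cluster. Immigration from the port does the same for a rare $B$ in the second. Both clusters thus amplify small inputs. Equations (9) become

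$$
\begin{aligned}
y_1(1-y_1)(p-y_1)+p(z-y_1)+\eta\,(y_2-y_1)&=0,\\
y_2(1-y_2)(p-y_2)+(1-p)(q-y_2)+\eta^{1/4}(y_1-y_2)&=0.
\end{aligned}\tag{11}
$$

Fix $q\in(0,1)$ and let $\eta\to0$. By the second equation, every limit point $w$ of $1-y_2$ satisfies

$$
w^2(2-p-w)=(1-p)(1-q).
$$

On $[0,1]$ the left side rises from $0$ to a maximum and then falls to $1-p$. There is therefore exactly one solution, and it is less than one. So $y_2\to\chi(q):=1-w>0$, and

$$
1-\chi(q)\sim\sqrt{\frac{(1-p)(1-q)}{2-p}}\qquad(q\to1).\tag{12}
$$

For $z=0$, the first equation in (11) reads

$$
y_1^2(1+p-y_1)=\eta(y_2-y_1).
$$

Hence $y_1\sim\sqrt{\eta\chi(q)/(1+p)}$ and $f(y_1)\sim\gamma p\,y_1$. For $z=1$ it reads

$$
(1-y_1)\,[\,p+y_1(p-y_1)\,]=\eta(y_1-y_2).
$$

The bracket is at least $2p-1>0$ on $[0,1]$, so $f(y_1)=O(\eta)$. This is where the asymmetry of the game enters. In both cases the second cluster contributes $h_2f(y_2)=O(\eta^{3/4})$.

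Dividing (10) by $\sqrt\eta$ shows that $(1-q)\sqrt{\chi(q)}$ is attainable without mutation. Adding a positive multiple of $f$, so is

$$
\Psi(q)=(1-q)\Big[\sqrt{\chi(q)}-\zeta\,q(q-p)\Big]\qquad\text{for every }\zeta>0.
$$

On $(p,1)$, consider the ratio $\rho(q)=\sqrt{\chi(q)}/[q(q-p)]$. It tends to $1/(1-p)$ as $q\to1$. By (12), its numerator falls short of its limit by a term of order $\sqrt{1-q}$, whereas the denominator changes by $O(1-q)$. So the limit is approached from below.

Choose $q_1\in(p,1)$ and $\zeta$ with $\rho(q_1)<\zeta<1/(1-p)$. Then choose $q_2>q_1$ with $\rho(q_2)>\zeta$. We obtain

$$
\Psi(p)>0,\qquad\Psi(q_1)<0,\qquad\Psi(q_2)>0.
$$

Some device has a flux with these signs at $\mu=0$. The last two give (8), and Lemma 1 yields exponential mixing times uniformly for small $\mu>0$.

For $\mu=0$, start the copies from $\pi_{q_1}$ and apply Lemma 1 at the levels $p$ and $q_1$. With probability tending to one, $p\le\bar Y\le q_1$ for an exponentially long time, during which fixation cannot occur. This proves the first two assertions of Theorem 2.

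The last assertion is a contraction property of the deterministic migration–selection dynamics (see Ref. [17] for a survey of such models). For $\mu>0$, solutions of Eq. (4) immediately enter the open cube. In the variables $\xi_i=\ln[x_i/(1-x_i)]$,

$$
\dot\xi_i=\gamma(p-x_i)-\mu\sinh\xi_i+\sum_jm_{ij}\Big[\frac{x_j}{x_i}-\frac{1-x_j}{1-x_i}\Big].
$$

The Jacobian has nonnegative off-diagonal entries, and its $i$th row sums to

$$
-\gamma x_i(1-x_i)-\mu\cosh\xi_i-\sum_jm_{ij}\frac{(x_i-x_j)^2}{x_i(1-x_i)}\le-\mu .
$$

The flow therefore contracts the maximum norm at rate $\mu$, and has a globally attracting fixed point. This completes the proof of Theorem 2. The two long-lived phases exist only because of demographic noise, which keeps each coin close to all $A$ or all $B$.

It remains to treat the dominance games with $v>2u\ge0$. Now $f(x)=\gamma x(1-x)(x-p)$, with a new constant $\gamma>0$ and $p=-u/(v-u)\in(-1,0]$. The inflection point $y_*=(1+p)/3$ is positive, and

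$$
f(y)=\gamma\big[\Lambda y-(y-y_*)^3-y_*^3\big],\qquad\Lambda=3y_*^2-p .
$$

Take a mutating coin and one cluster of mass one. Give it the conductances $\alpha_1=\gamma\alpha$ and $\omega_1=\gamma\omega$, where $\alpha=\frac43y_*^3$ and $\omega=\Lambda-\alpha>0$. Equation (9) becomes

$$
(y-y_*)^3=\alpha\big(q-\tfrac34\big)+\omega z,
$$

which has exactly one solution. By (10), the function

$$
\Psi_0(q)=y_*-q+\tfrac12\big[\alpha(q-\tfrac34)\big]^{1/3}+\tfrac12\big[\alpha(q-\tfrac34)+\omega\big]^{1/3}
$$

is attainable, with real cube roots. Its derivative at $q=3/4$ is $+\infty$.

The function $\frac12-q$ is attainable too. To see this, use the same construction with $\alpha_1=\omega_1\to\infty$. Every solution is then $y=(q+z)/2+O(1/\alpha_1)$, and (10) divided by $\alpha_1$ tends to $\frac12(\frac12-q)$.

At $q=3/4$, the function $f$ is positive and $\frac12-q$ is negative. Adding a nonnegative multiple of one of them to $\Psi_0$ gives an attainable function that vanishes at $3/4$ and still has derivative $+\infty$ there. It changes sign from negative to positive, which gives (8). The proof of Theorem 1 is complete.

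These results have limitations. The slow networks are designed for the purpose. Their migration rates stay bounded as $N$ grows, but span many orders of magnitude, and we have not estimated $\mu_0$ or $C$. The theorems therefore do not decide whether an asymmetric coexistence game can mix slowly on a homogeneous lattice. The list (5) refers to the rates (2), with equal deme sizes and with games played within demes. The proof for fast dominance games does apply more widely, since it uses only that $(K-n)\Delta(n)$ is nonincreasing. It covers multiplayer games with this property, and the game may differ from deme to deme.

To summarize, we have classified the $2\times2$ games by their worst mixing time over migration networks. For the games in (5), no network can make equilibration take longer than $(2/\mu)\ln(4N)$. For every other game, when mutation is rare, some undirected networks of bounded degree make it exponentially slow, and no intermediate worst case occurs. The opposition between mixing and fixation found in Ref. [1] does not extend to all structured populations: in an asymmetric coexistence game both can be exponentially slow on the same network, while the deterministic equation has a single, globally attracting equilibrium.

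---

[1] A. J. Black, A. Traulsen and T. Galla, Phys. Rev. Lett. **109**, 028101 (2012); arXiv:1204.0608.

[2] T. Antal, A. Traulsen, H. Ohtsuki, C. E. Tarnita and M. A. Nowak, J. Theor. Biol. **258**, 614 (2009); B. Allen *et al.*, Nature **544**, 227 (2017).

[3] D. A. Levin, Y. Peres and E. L. Wilmer, *Markov Chains and Mixing Times* (AMS, 2009).

[4] T. Antal and I. Scheuring, Bull. Math. Biol. **68**, 1923 (2006).

[5] I. Panageas, P. Srivastava and N. K. Vishnoi, *Evolutionary dynamics in finite populations mix rapidly*, Proc. SODA (2016); I. Panageas and N. K. Vishnoi, *Mixing time of Markov chains, dynamical systems and evolution*, Proc. ICALP (2016).

[6] J. T. Cox, Y. Peres and J. E. Steif, Ann. Appl. Probab. **26**, 917 (2016).

[7] A. McAvoy, B. Adlam, B. Allen and M. A. Nowak, *Stationary frequencies and mixing times for neutral drift processes with spatial structure*, arXiv:1809.07788.

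[8] T. Shiga and K. Uchiyama, Probab. Theory Relat. Fields **73**, 87 (1986); see also S. Itatsu, Nagoya Math. J. **114**, 143 (1989).

[9] S. M. Krone and C. Neuhauser, Theor. Popul. Biol. **51**, 210 (1997).

[10] C. Neuhauser and S. W. Pacala, Ann. Appl. Probab. **9**, 1226 (1999); J. Blath, A. Etheridge and M. Meredith, Ann. Appl. Probab. **17**, 1474 (2007).

[11] K. S. Korolev and D. R. Nelson, Phys. Rev. Lett. **107**, 088103 (2011).

[12] A. Traulsen, J. C. Claussen and C. Hauert, Phys. Rev. Lett. **95**, 238701 (2005).

[13] T. M. Liggett, *Interacting Particle Systems* (Springer, 1985), Chapters I and III.

[14] T. E. Harris, Ann. Probab. **2**, 969 (1974).

[15] J. von Neumann, in *Automata Studies*, edited by C. E. Shannon and J. McCarthy (Princeton University Press, 1956), p. 43.

[16] A. Lubotzky, R. Phillips and P. Sarnak, Combinatorica **8**, 261 (1988).

[17] R. Bürger, *A survey on migration-selection models in population genetics*, arXiv:1309.2576.
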